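# Exact learning curves for forecasting chaotic series from a library with discounted losses

Claude

*Autonomous unpublished manuscript*

**A series can be forecast by weighting stored trajectories according to their discounted past errors. Regret bounds for such rules do not say how the forecast improves as the library grows, or how fast the past should be discounted. We answer both questions for a $C^2$ diffeomorphism with an ergodic measure of positive entropy and no zero Lyapunov exponent, observed without noise through a scalar that gives a delay embedding. The $N$ stored trajectories may be independent samples or windows of the series' own past, and no mixing is assumed. With a long history and discount factor $e^{-a}$, the short-term error of temporal expert advice, averaged over its weights, is $N^{-1/D(a)+o(1)}$ in probability. Here $D(a)=\sum_\chi\gamma_\chi\max(1,-\chi/a)$, where $\chi$ runs over the Lyapunov exponents and $\gamma_\chi$ is the partial dimension. No weighting has a better exponent exactly when $a$ is at least the strongest contraction rate of positive partial dimension. The proof rests on a formula for the measure of the orbits that follow a typical orbit within an exponentially small, time-varying tolerance.**

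Morino et al. [1] proposed to forecast a short series by treating stored series as experts [2] and giving exponentially more importance to their recent errors. They called this temporal expert advice (TEA). On chaotic test series with large libraries, it beat both undiscounted exponential weights and the discounted algorithm of Chernov and Zhdanov (CZ) [3]. Their theory is a regret bound against the best single expert. In a chaotic system, however, no stored orbit stays good for long. The bound does not tell us how the error falls with the library size, how many observations are needed, or which discount to use.

For a matching window of fixed length, this is Lorenz's method of analogues [4]. Its error is expected to scale as $N^{-1/D}$, where $D$ is the dimension of the invariant measure [5–7]. The corresponding recurrence law along one orbit has been proved under mixing assumptions [8,9]. Exponentially weighted delay metrics were tuned numerically by Murray [10] and related to the most stable Lyapunov direction by Berry et al. [11]. Badii et al. [12] observed that a slowly decaying filter raises the dimension of a chaotic signal. Libraries of linear trajectories are studied in [13].

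The difficulty with a discounted loss is that its small balls are strongly anisotropic subsets of a fractal. Their measure is known in special cases. Ledrappier and Young [14] and Barreira, Pesin and Schmeling [15] treated round balls. Thieullen [16] treated exponentially shrinking tolerances for smooth invariant measures. Ben Ovadia and Rodriguez-Hertz [17] and Dong and Qiao [18] treated tolerances that are exponentially small but constant along the window.

Here we compute the exponent of this measure for every tolerance profile, for any ergodic measure with an exact dimension. From it we obtain the learning curve as a function of the discount, the history length and the learning rate. To our knowledge, both the general formula and the learning curve are new.

## Results

**Forecasting from a library.** Let $T$ be a $C^2$ diffeomorphism of a compact manifold, and let $\mu$ be an ergodic invariant probability measure with entropy $h$. We write $x_j=T^jx$, and $d_j=d(x_j,z_j)$ when two orbits are compared.

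Throughout, we assume that $\mu$ has an exact dimension $D$, meaning that $\log\mu(B(x,r))/\log r\to D$ almost everywhere. This is automatic if $\mu$ is *hyperbolic*, that is, has no zero Lyapunov exponent [15].

Each nonzero exponent $\chi$ has a Ledrappier–Young partial dimension $\gamma_\chi\ge0$ (see Methods). Put $\gamma_0=D-\sum_{\chi\ne0}\gamma_\chi$, which vanishes for hyperbolic measures [15]. Then

$$\sum_\chi\gamma_\chi=D,\qquad \sum_{\chi>0}\gamma_\chi\chi=\sum_{\chi<0}\gamma_\chi|\chi|=h. \tag{1}$$

Let $\chi_1$ be the largest exponent. For $a\ge0$, define

$$\Gamma_\pm(a)=\sum_\chi\gamma_\chi(\pm\chi-a)^+,\qquad \Gamma=\Gamma_-.$$

We observe a Lipschitz function $\varphi$. We assume that, for some $m$ and $c>0$,

$$\max_{0\le j<m}|\varphi(x_j)-\varphi(z_j)|\ge c\,d(x,z)\qquad(x,z\in\operatorname{supp}\mu). \tag{2}$$

By Takens' theorem, this holds for generic smooth pairs $(T,\varphi)$ [19].

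The current state $x$ of the target has law $\mu$. The library consists of the orbits of states $z^1,\dots,z^N$, obtained in one of two ways.

* **Independent library.** The $z^i$ are independent samples from $\mu$, independent of $x$.
* **Own record.** We take $z^i=T^{-g-i}x$, where $g=\lceil(\log N)^2\rceil$.

From the last $t\ge m$ observations, form the losses and weights

$$L(z)=\sum_{k=0}^{t-1}e^{-ak}|\varphi(x_{-k})-\varphi(z_{-k})|,\qquad p_i\propto e^{-\beta L(z^i)}.$$

For $\beta=\infty$, all weight goes to one minimizer of the loss, with ties broken in any way. The error at lead $q\ge1$ is

$$R_N=\sum_{i=1}^Np_i\max_{q\le j<q+m}|\varphi(x_j)-\varphi(z^i_j)|.$$

This is the mean error of an expert drawn according to the weights. It bounds the error of the weighted-average forecast from above, and equals it when $\beta=\infty$.

**The learning curve.** Fix $a\ge0$. Let $t$, $\beta$ and $q$ depend on $N$, with

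$$\frac{t}{\log N}\to\tau\in[0,\infty],\qquad \frac{\log^+\beta}{\log N}\to\sigma\in[0,\infty],\qquad \frac q{\log N}\to\theta.$$

**Theorem 1.** *Assume $h>0$ and Eq. (2). Use an independent library or, if $\mu$ is hyperbolic, the own record. If $a=0$, assume also that $\sigma>0$ and $\tau h<1$. With the convention $\infty\cdot0=0$, put*

$$E_0=\max\left\{\frac{1-\tau\Gamma(a)}{D},\ \frac{a}{aD+\Gamma(a)}\right\},\qquad E=\min\{\sigma,E_0\}. \tag{3}$$

1. *If $\theta=0$, then $-\log R_N/\log N\to E$ in probability.*
2. *If $0<\theta<E/\chi_1$ and $\gamma_{\chi_1}>0$, then $-\log R_N/\log N\to E-\theta\chi_1$ in probability.*

*Both conclusions persist if every observed and stored value is perturbed by at most $N^{-\nu}$, for a fixed $\nu>E$.*

The condition $\gamma_{\chi_1}>0$ holds for Sinai–Ruelle–Bowen (SRB) measures, and for every measure of positive entropy on a surface.

**The measure of tracking sets.** A *profile* is a bounded function $w$ with $\inf w>0$ on a compact interval $J$, which may be a single point. Its tracking set is

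$$B_n[w](x)=\{z:\ d_{\lfloor ns\rfloor}\le e^{-nw(s)}\text{ for all }s\in J\}.$$

**Theorem 2.** *Let $\mu$ be an ergodic measure with exact dimension for a $C^2$ diffeomorphism of a compact manifold. For every profile $w$, as $n\to\infty$,*

$$-\frac1n\log\mu\big(B_n[w](x)\big)\longrightarrow\Phi(w):=\sum_\chi\gamma_\chi\,w^*(\chi),\qquad w^*(\chi)=\sup_{s\in J}\{w(s)+\chi s\}, \tag{4}$$

*in probability.*

Thus the exponent is the Legendre transform of the profile, summed against the partial dimensions. A constant profile $r$ on $[0,1]$ gives $h+rD$, the value found in [18].

**Proof of the tracking formula.** We use the tools collected in Methods. "With high probability" (w.h.p.) means with probability tending to one, for fixed values of all small constants. Rounding changes times and levels by $O(1)$. This affects none of the estimates, and we ignore it.

The nested grids $\mathcal D_r$ have atoms of diameter at most $e^{-r}$. Put

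$$\mathcal Q[w]=\bigvee_{s\in J}T^{-\lfloor ns\rfloor}\mathcal D_{nw(s)}.$$

By Eq. (14) and a union bound over $O(n)$ times, for each $\zeta>0$,

$$B_n[w+\zeta](x)\subset\mathcal Q[w](x)\subset B_n[w](x)\qquad\text{w.h.p.} \tag{5}$$

The partition $\mathcal Q[w]$ has at most $e^{Cn}$ atoms. Indeed, each atom of $\mathcal D_{C'n}$, for large $C'$, meets only boundedly many of the relevant grid atoms at each of the $O(n)$ times.

We bound the information gained from one linear piece of a profile, first from below and then from above.

**Lemma 1.** *Let $w$ be a concave, piecewise linear profile on $[s_-,s_1]$, where $s_-\le0<s_1$, with slope $-a\le0$ on $[0,s_1]$. Put $\mathcal Q'=\mathcal Q[w]$ and $\mathcal Q=\mathcal Q[w|_{[s_-,0]}]$. For every $\zeta>0$, w.h.p.*

$$I(\mathcal Q'\mid\mathcal Q)\ge n\big(s_1\Gamma_+(a)-\zeta\big).$$

*Proof.* We may assume that some exponent exceeds $a$. Choose $b>a$ with no exponent in $(a,b]$, and let $\xi=\xi_b$ be the leaf partition (16). Then $\Gamma_+(a)=h_b-a\delta_b$. By Eq. (12), w.h.p.

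$$I(\mathcal Q'\mid\mathcal Q)\ge I(\mathcal Q'\mid\xi)-I(\mathcal Q\mid\xi)-\sqrt n. \tag{6}$$

Suppose that $z\in\xi(x)$, that $0\le p\le ns_1$, and that $d_j\le e^{-n\inf w}$ for $0\le j\le p$. For $j<0$ we have $d_j\le\min\{C^{|j|}d_0,e^{-b|j|}\}$. Hence, for small $\varepsilon$ and for $n$ large in terms of $x$, the orbits are chart-close on $(-\infty,p]$ in the sense of Lemma 4.

Letting $k\to-\infty$ in Eq. (15) shows that its exponent exceeds $b$, unless $z=x$. Taking $k=p$ then gives

$$d_j\le\ell(x_p)\,d_p\,e^{-(b+\varepsilon)(p-j)}\qquad(j\le p). \tag{7}$$

First take $p=0$. Concavity gives $w(s)\le w(0)+b|s|$ for $s\le0$. By Eqs. (5) and (7), w.h.p. the atom $\mathcal Q(x)$ contains $\xi(x)\cap B(x,e^{-n(w(0)+\zeta)})$. Equation (18) yields

$$I(\mathcal Q\mid\xi)\le n\,w(0)\delta_b+O(\zeta)n.$$

Next take $p=ns_1$ and $z\in\xi(x)\cap\mathcal Q'(x)$. The distributions of $\ell(x_p)$ and $\kappa(x_p)$ do not depend on $p$. So Eqs. (7) and (17) show that, w.h.p., every such $z$ satisfies $z_p\in\xi(x_p)$. It also satisfies $d_p\le e^{-nw(s_1)}$. Invariance and Eq. (18) give

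$$I(\mathcal Q'\mid\xi)\ge I(T^{-p}\xi\mid\xi)-\log\mu^\xi_{x_p}\big(B(x_p,e^{-nw(s_1)})\big)\ge n\big(s_1h_b+w(s_1)\delta_b-\zeta\big).$$

Insert both bounds in Eq. (6), use $w(s_1)=w(0)-as_1$, and rename $\zeta$. ∎

**Lemma 2.** *Let $w(s)=r-as$ be a profile on $[0,s_1]$, with $a\ge0$. Then*

$$\limsup_n\frac1nH(\mathcal Q[w]\mid\mathcal D_{nr})\le s_1\Gamma_+(a).$$

*Proof.* Assume first that $a>0$. We extend the line until it reaches zero, bound the entropy of the whole triangle, and subtract the extension using Lemma 1.

Take $\zeta\in(0,a)$ smaller than half of every gap in the set consisting of zero and the exponents. Put $\varepsilon=\zeta/3$ and

$$S=\{\zeta\}\cup\{\chi+\zeta:\chi>0\}.$$

Let $\mathcal P$ be the adapted partition from Methods, and set $\mathcal K_j=\mathcal D_{nr}\vee\mathcal P[0,j)$. For $n$ large in terms of $x$, every $z\in\mathcal K_j(x)$ is chart-close to $x$ on $[0,j)$. The grid ensures this before the first visit to $\Lambda$, and $\mathcal P$ ensures it afterwards.

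*Step 1: the entropy of one symbol.* Fix $s>0$ and $b\in S$ with $bs<r$, and let $j=\lfloor ns\rfloor$. We claim that

$$\limsup_nH(T^{-j}\mathcal P\mid\mathcal K_j)\le h_b. \tag{8}$$

Apply Eq. (15) at a time $i\in[0,j)$. Use $k=0$ if its exponent is below $b$, and $k=j-1$ otherwise. For $z\in\mathcal K_j(x)$, this gives

$$d_i\le\max\{\ell(x)e^{-nr+bj},\ e^{-(b+\varepsilon)(j-1-i)}\}. \tag{9}$$

The first term is exponentially small in $n$.

Fix integers $K,K'$, and put $\xi'=\bigvee_{k=0}^{K'}T^k\mathcal D_{bk}$ and $\mathcal Z=T^{-(j-K)}\xi'$. By Eqs. (9) and (17), we have $\mathcal K_j(x)\subset\mathcal Z(x)$ outside a set of measure at most

$$\mu\{\kappa\le e^{-(b+\varepsilon)(K-1)}\}+o(1).$$

The first term does not depend on $K'$ and tends to zero as $K\to\infty$. Since $I(\mathcal P)$ is integrable, Eq. (13) bounds the left side of Eq. (8) by

$$H\big(\mathcal P\mid\mathcal P[-K',0)\vee T^K\xi'\big)+o_K(1).$$

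Let $K'\to\infty$, apply Eq. (19), and let $K\to\infty$. This proves Eq. (8).

*Step 2: the triangle.* For $0<s<r/a$, use the largest $b\in S$ below $r/s$. Each exponent $\chi>b$ then satisfies $s\ge r/(\chi+\zeta)$.

Put $j_1=\lfloor nr/a\rfloor$, and sum Eq. (8) by the chain rule. All terms are bounded by $H(\mathcal P)$, so the reverse Fatou lemma gives

$$\limsup_n\frac1nH(\mathcal P[0,j_1)\mid\mathcal D_{nr})\le\sum_{\chi>0}\gamma_\chi\chi\left(\frac ra-\frac r{\chi+\zeta}\right)^+=\frac ra\Gamma_+(a)+O(\zeta).$$

Apply Eq. (15) again, now comparing its exponent with $a$. Every $z\in\mathcal K_{j_1}(x)$ satisfies

$$d_i\le\ell(x)e^{-nr+ai+O(\zeta)n}\qquad(0\le i<j_1).$$

Fix $s_2\in(s_1,r/a)$, and let $\tilde w(s)=r-as$ on $[0,s_2]$. Run the preceding argument with $r+C\zeta$ in place of $r$. The finer grid costs $O(\zeta)n$ in entropy. By Eq. (5), the resulting atom lies in $\mathcal Q[\tilde w](x)$ w.h.p. Since $\mathcal Q[\tilde w]$ has at most $e^{Cn}$ atoms, the exceptional set costs $o(n)$ by Eq. (13). Letting $\zeta\to0$, we get

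$$\limsup_n\frac1nH(\mathcal Q[\tilde w]\mid\mathcal D_{nr})\le\frac ra\Gamma_+(a).$$

*Step 3: subtraction.* Lemma 1, shifted in time, gives

$$H(\mathcal Q[\tilde w]\mid\mathcal Q[w])\ge n(s_2-s_1)\Gamma_+(a)-o(n).$$

Subtract this by the chain rule and let $s_2\uparrow r/a$.

Finally, suppose that $a=0$. Dominate $w$ by $r+a'(s_1-s)$ with $a'>0$. The finer initial grid costs $O(a')n$, and $\Gamma_+$ is continuous. Let $a'\to0$. ∎

*Proof of Theorem 2.* Define

$$\hat w(s)=\min_\chi\{w^*(\chi)-\chi s\},$$

where $\chi$ ranges over the exponents. This profile is concave and piecewise linear. It dominates $w$ and has $\hat w^*(\chi)=w^*(\chi)$ at every exponent.

For small $\varepsilon$, w.h.p. all points of $B_n[w](x)$ are chart-close to $x$ on $nJ$. Equation (15) therefore gives

$$B_n[\hat w](x)\subset B_n[w](x)\subset B_n[\hat w-O(\varepsilon)](x).$$

Since $\Phi(w+\zeta)=\Phi(w)+\zeta D$, Eq. (5) reduces the theorem to showing that $I(\mathcal Q[w])/n\to\Phi(w)$ in probability for concave, piecewise linear $w$. By invariance and Eq. (1), we may place the maximum of $w$ at $s=0$.

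Exact dimensionality and Eq. (5) give $I(\mathcal D_{nw(0)})/n\to w(0)D$ in probability. The means converge too, because there are at most $e^{Cn}$ atoms.

Add the linear pieces to the right of zero one at a time. Then add those to the left, applying the lemmas to $T^{-1}$. Write $l$ for the length of a piece and $a$ for its absolute slope. Lemma 1 bounds $I(\mathcal Q[w])/n$ from below in probability, and Lemma 2 bounds its mean from above. Both bounds equal

$$w(0)D+\sum_{\text{right}}l\,\Gamma_+(a)+\sum_{\text{left}}l\,\Gamma_-(a).$$

This is $\Phi(w)$, because

$$w^*(\chi)=w(0)+\sum_{\text{right}}l(\chi-a)^++\sum_{\text{left}}l(-\chi-a)^+.$$

A nonnegative variable with these two matching bounds converges in probability. ∎

Two consequences are used below. First, Eq. (5) gives $I(\mathcal Q[w])/n\to\Phi(w)$ for every profile. Second, $\gamma_0\ge0$. To see this, compare the profiles $1$ and $1+\zeta(1-|s|)$ on $[-1,1]$. For small $\zeta$, their values of $\Phi$ differ by $\zeta\gamma_0$, and the second has the smaller tracking set.

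**Proof of the learning curve.** Set $n=\log N$. We first show that the own record behaves like an independent library at the level of exponents. The use of conditional probabilities given the remote past follows Kontoyiannis' proof [21] of the Ornstein–Weiss recurrence theorem [20].

**Lemma 3.** *For either library in Theorem 1, let $\mathcal N(w)$ count the $z^i$ in $B_n[w](x)$. For every $\zeta>0$, w.h.p. $\mathcal N(w)\le N^{1-\Phi(w)+\zeta}$. If $\Phi(w)<1$, then w.h.p. also $\mathcal N(w)\ge N^{1-\Phi(w)-\zeta}$.*

*Proof.* For an independent library, condition on $x$ and apply Theorem 2 with the Markov and Chebyshev inequalities. It remains to treat the own record. We may take $\zeta$ small.

*Lower bound.* Let $A$ be an atom of $\mathcal Q[w]$, and put $k=\lceil N^{1-\Phi(w)-\zeta}\rceil$. Call a visit to $A$ *lonely* if the preceding $N$ times contain fewer than $k+g$ visits to $A$.

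Any $N$ consecutive times contain at most $k+g$ lonely visits. By invariance, the points at which such a visit occurs have measure at most $(k+g)/N$.

W.h.p., $x$ belongs to one of the at most $N^{\Phi(w)+\zeta/2}$ atoms of measure at least $N^{-\Phi(w)-\zeta/2}$. A union bound shows that w.h.p. time zero is not lonely. At least $k$ of the earlier visits then belong to the library.

*Upper bound.* Choose $\varepsilon<\frac12\min|\chi|$ and the corresponding adapted partition $\mathcal P$. For a large constant $K$, put

$$\mathcal Q=\mathcal Q[w-2\zeta],\qquad\mathcal W=\mathcal P[-Kn,Kn),\qquad\mathcal F=\mathcal P(-\infty,-Kn).$$

We need three facts.

(i) W.h.p., $\mathcal W(x)\subset\mathcal Q(x)$. Indeed, w.h.p. the orbit visits $\Lambda$ during $[-Kn,-Kn/2]$. Apply Eq. (15) on $[-Kn/2,Kn)$, with $k$ at the left or right endpoint according to the sign of the exponent. This gives $d_j\le e^{-cKn}$ on $nJ$, with $c>0$ independent of large $K$. Now use Eq. (5).

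(ii) If $x'\in\mathcal F(x)$, then $d(x_j,x'_j)\le e^{-c(|j|-Kn-1)}$ for every $j<-Kn$. The orbits are chart-close on this half-line. Letting $k\to-\infty$ in Eq. (15) excludes negative exponents, and taking $k$ at the right endpoint gives the bound.

(iii) W.h.p., $\mu(\mathcal W(x)\mid\mathcal F)\le N^\zeta\mu(\mathcal W(x))$. Both negative logarithms equal $2Kn\,h(T,\mathcal P)+o(n)$ in probability. For the conditional one this is Birkhoff's theorem, and for the other it is the Shannon–McMillan theorem.

Let $x'$ be a conditionally independent copy of $x$ given $\mathcal F$, and put $z'^i=T^{-g-i}x'$. By (ii) and the choice of $g$, the orbits of $z^i$ and $z'^i$ differ on $nJ$ by less than any power of $1/N$, uniformly in $i$. Hence, w.h.p., $z^i\in B_n[w](x)$ implies $z'^i\in\mathcal Q(x)$ for all $i$.

Call an atom $A$ of $\mathcal Q$ *crowded* if it contains more than $N^{1+2\zeta}\mu(A)$ of the points $z'^i$. The crowded atoms have total measure at most $N^{-2\zeta}$. Given $\mathcal F$ and $x'$, the probability that (i) and (iii) hold while $\mathcal Q(x)$ is crowded is therefore at most $N^{-\zeta}$. Thus, w.h.p.,

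$$\mathcal N(w)\le N^{1+2\zeta}\mu(\mathcal Q(x))\le N^{1-\Phi(w)+O(\zeta)}.\qquad\blacksquare$$

*Proof of Theorem 1.* For $u>0$ and small $\zeta$, compare the set $\{z\in\operatorname{supp}\mu:L(z)\le N^{-u}\}$ with two tracking sets. By Eq. (2), for large $N$ it lies in the tracking set of

$$u-\zeta+as,\qquad -\min\{(\tau-\zeta)^+,(u-2\zeta)/a\}\le s\le0. \tag{10}$$

Since $\varphi$ is Lipschitz and bounded, it contains the part of $\operatorname{supp}\mu$ in the tracking set of

$$u+2\zeta+as,\qquad-\min\{\tau+\zeta,(u+\zeta)/a\}\le s\le0.$$

Both profiles have $\Phi=F(u)+O(\zeta)$, where

$$F(u)=uD+\min\{\tau,u/a\}\,\Gamma(a).$$

The function $F$ is continuous and strictly increasing, and $F(E_0)=1$. By Lemma 3, for each $u\in(0,E_0)$ the library contains $N^{1-F(u)+o(1)}$ experts with loss at most $N^{-u}$, in probability.

*Upper bound on the error.* Suppose that $E>0$. Call an expert *active* if its loss is at most $N^{-E+\zeta}$. W.h.p. the smallest loss is at most $N^{-E+\zeta/2}$. Since $\sigma\ge E$, the inactive experts have total weight at most $N\exp(-N^{\zeta/2})$.

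By Eq. (2), active experts have $d_0\le CN^{-E+\zeta}$. W.h.p. they all satisfy

$$d_j\le N^{-E+O(\zeta)}e^{\chi_1j}\qquad(0\le j<q+m).$$

For $\theta=0$ this follows from the Lipschitz bound for $T$. For $\theta>0$ it follows by induction from Eq. (15) with $k=0$, since $\theta\chi_1<E$ keeps the orbits chart-close. Thus $R_N\le N^{-E+\theta\chi_1+O(\zeta)}$.

*Lower bound on the error.* Fix a small $\omega>0$, and take $\zeta\ll\omega$. Call an expert *accurate* if its error is at most $N^{-E+\theta\chi_1-\omega}$.

An expert that is both active and accurate lies in a tracking set with the following profile, up to $O(\zeta)$:

* Eq. (10) with $u=E$, for $s\le0$;
* $E-\chi_1s$, for $0<s<\theta$;
* the larger value $E-\theta\chi_1+\omega$ at the single point $s=\theta$.

The last value raises $w^*(\chi_1)$ by $\omega$. If $\theta=0$, it raises $w^*(\chi)$ by $\omega$ for every $\chi>0$. All $\gamma_\chi$ are nonnegative, so our assumptions give

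$$\Phi\ge F(E)+c\omega-O(\zeta)$$

for some $c>0$. By Lemma 3, w.h.p. there are at most $N^{1-F(E)-c\omega+O(\zeta)}$ active, accurate experts.

If $E=E_0$, this number is less than one. If $0<E=\sigma<E_0$, the experts with loss at most $N^{-\sigma-\zeta}$ show that

$$\sum_ie^{-\beta L(z^i)}\ge N^{1-F(E)-O(\zeta)}.$$

Each term of this sum is at most one. In both cases the accurate experts carry vanishing weight, so $R_N\ge\frac12N^{-E+\theta\chi_1-\omega}$ w.h.p.

It remains to treat $E=0$, which means $\sigma=0$, $a>0$ and $\theta=0$. The upper bound is trivial. Since $F(\zeta)=O(\zeta)$, the normalizing sum is at least $N^{1-O(\zeta)}$. Lemma 3, applied to a one-point profile, gives at most $N^{1-\omega D+O(\zeta)}$ accurate experts. The lower bound follows as before.

Finally, perturbations of size $N^{-\nu}$ change each loss and each error by at most $N^{-\nu+o(1)}$. Every comparison above survives when $\zeta,\omega\ll\nu-E$. ∎

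**Optimization of the discount.** In this section and the next, we keep the assumptions of Theorem 1 and take $\theta=0$. For a long history and a large learning rate ($\tau=\sigma=\infty$), and $a>0$, Eq. (3) becomes

$$\frac1E=D(a):=D+\frac{\Gamma(a)}a=\sum_\chi\gamma_\chi\max\{1,-\chi/a\}. \tag{11}$$

By Lemma 3, even the best expert in hindsight has error at least $N^{-1/D-o(1)}$. No choice of probability weights can therefore give $R_N$ an exponent above $1/D$. Equation (11) attains this bound exactly when

$$a\ge a_*:=\max\{|\chi|:\chi<0,\ \gamma_\chi>0\}.$$

Below $a_*$, the exponent increases strictly with $a$.

The threshold is a contraction rate, because differences along stable directions grow when the loss looks backwards. A slow discount spends part of the library on matching these differences, although they soon decay.

The function $a\mapsto E$ also determines $D$ and $\Gamma$. It therefore determines the entropy $h=\Gamma(0+)$ and every negative exponent of positive partial dimension. These exponents are located by the corners of $\Gamma$, and their partial dimensions are the jumps in its slope.

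**Comparison of the three weighting rules.** TEA multiplies the loss at time $k$ by $\lambda^{k-1}$ and uses a learning rate $\eta$. In our notation, $a=\log\lambda$ and $\beta=\eta\lambda^{t-1}$.

The chaotic experiments in [1] use $\eta$ of order $\sqrt{\log N}$, independent of $t$. Then $\sigma=a\tau$, and Eq. (3) gives

$$E_{\rm TEA}=\min\{a\tau,\ 1/D(a)\}.$$

Thus about $\log N/(aD+\Gamma(a))$ observations are enough for TEA to reach its limiting exponent. A smaller multiple of $\log N$ is not enough.

CZ, as implemented in [1], has $\beta=O(\sqrt{\log N})$. So does TEA when $\eta$ is chosen to minimize the regret bound of [1]. Both have $E=0$. The polynomial gain in $R_N$ therefore comes from keeping $\eta$ fixed as the history grows, and is lost under the regret-minimizing choice.

Without discounting, even choosing the best-fitting expert gives only $E=(1-\tau h)/D$ for $\tau h<1$. Each additional observation multiplies the required library size by roughly $e^h$. Discounting lowers this factor to $e^{\Gamma(a)}$ and caps the number of observations for which it is paid.

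**Example: the Hénon map.** The main test system in [1] is

$$X_{j+1}=1-AX_j^2+BX_{j-1},$$

observed through $X_j+BX_{j-1}$. Take $A>0$ and $0<B<1$. On a large disc, the map extends to a diffeomorphism of the sphere.

Condition (2) holds with $m=5$. Suppose that two distinct orbits give equal observations at times $0,\dots,4$. Write $\Delta_j$ and $S_j$ for the difference and sum of their coordinates. Then $\Delta_j=-B\Delta_{j-1}\ne0$ at these times.

Subtracting the recursions gives $S_j=(B-1)/A$ for $0\le j\le3$. Adding them gives

$$\Delta_1^2=\Delta_2^2=4/A+(1-B)^2/A^2,$$

which contradicts $|\Delta_2|=B|\Delta_1|$. For a nonzero tangent vector, the same calculation would force the positive right side to be zero. The delay map is thus an injective immersion, and Eq. (2) follows on compact sets.

Every compactly supported ergodic measure of positive entropy has exponents $\chi_+>0>\chi_-$, with $|\chi_-|=\chi_++\log(1/B)$. Equation (11) reads

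$$\frac1E=\frac h{\chi_+}+\frac h{\min\{\log\lambda,\ |\chi_-|\}}.$$

The optimal exponent requires $\lambda\ge e^{\chi_+}/B$. For the value $B=0.15$ used in [1], this exceeds $6.6$, whereas the point-prediction experiments there used $\lambda=1/0.9$. Those experiments also varied the parameters between experts, which our model does not do.

## Discussion

Equation (3) gives a mechanism for the advantage of TEA with large libraries, and locates the discount at which its exponent becomes optimal. For hyperbolic measures of positive entropy, the exponent is the same for independent experts and for windows of the target's own record. Taking $t=m$ and $\beta=\infty$ also proves the classical $N^{-1/D}$ analogue law for such a record, in probability, without mixing.

The results concern exponents, and constants may favour a milder discount at a given library size. For finite $\beta$, the lower bound applies to $R_N$; cancellation between experts may make the weighted-average forecast more accurate. We have not treated noise of fixed size, a continuum of patient-specific parameters, or undiscounted histories with $\tau\ge1/h$. The growing prostate-specific antigen trajectories studied in [1] are not stationary and lie outside our setting.

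## Methods

**Information.** We write $\mathcal A(x)$ for the atom containing $x$, and $I(\mathcal A\mid\mathcal B)=-\log\mu(\mathcal A(x)\mid\mathcal B)$. Its mean is $H(\mathcal A\mid\mathcal B)$.

For finite $\mathcal A$, the ratio $\mu(\mathcal A(x)\mid\mathcal B)/\mu(\mathcal A(x)\mid\mathcal B\vee\xi)$ has mean at most one. Hence, outside a set of measure $e^{-u}$,

$$I(\mathcal A\mid\mathcal B)\ge I(\mathcal A\mid\mathcal B\vee\xi)-u. \tag{12}$$

For countable partitions, let $G$ be the union of the atoms of $\mathcal K$ that are not contained in an atom of $\mathcal Z$. Gibbs' inequality on each of these atoms gives

$$H(\mathcal A\mid\mathcal K)\le H(\mathcal A\mid\mathcal K\vee\mathcal Z)+\int_GI(\mathcal A)\,d\mu. \tag{13}$$

For finite $\mathcal A$, the last term can be replaced by $\mu(G)\log|\mathcal A|$.

**Grids.** Embed the manifold in Euclidean space. Intersect it with translated dyadic cubes of side comparable to $e^{-r}$, small enough that the atoms have diameter at most $e^{-r}$. This defines nested partitions $\mathcal D_r$ for $r\ge0$. Each atom of $\mathcal D_r$ contains at most $Ce^{C(r'-r)}$ atoms of $\mathcal D_{r'}$.

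The translation can be chosen so that all boundaries are $\mu$-null and

$$\mu\{x:B(x,e^{-r}(r+2)^{-4})\not\subset\mathcal D_r(x)\}\le C(r+2)^{-2}. \tag{14}$$

Indeed, for a uniformly random translation, the exceptional measure at dyadic level $l$ has mean $O(l^{-4})$. The sum of these measures multiplied by $l^2$ is therefore almost surely finite.

**Separation of nearby orbits.** The next lemma is a form of the standard cone argument in Lyapunov charts.

**Lemma 4.** *For each $\varepsilon>0$ there is a measurable $\ell\ge1$, finite almost everywhere, with $\ell(T^{\pm1}x)\le e^\varepsilon\ell(x)$ and the following property. Call $z$ chart-close to $x$ on an integer interval if $\ell(x_k)d_k\le1$ throughout that interval. In that case, for each $j$ in the interval there is a Lyapunov exponent $\chi$ such that*

$$d_j\le\ell(x_k)\,d_k\,e^{\chi(j-k)+\varepsilon|j-k|}\qquad\text{for all }k\text{ in the interval}. \tag{15}$$

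*Proof.* For any $\varepsilon'>0$, Lyapunov charts [14, Part II, §8] provide such a slowly varying $\ell$ and block coordinates $v_k=(v_{k,\chi})_\chi$ for $z_k$ at $x_k$. With $|v_k|=\max_\chi|v_{k,\chi}|$, they satisfy

$$d_k\le|v_k|\le\ell(x_k)d_k,\qquad\big||v_{k+1,\chi}|-e^\chi|v_{k,\chi}|\big|\le\varepsilon'|v_k|.$$

Assume $z\ne x$, and let $\chi(k)$ index a block of largest norm. Then

$$e^{\chi(k)}-\varepsilon'\le\frac{|v_{k+1}|}{|v_k|}\le e^{\chi(k+1)}+\varepsilon'.$$

For small $\varepsilon'$, this forces $\chi(k)$ to be nondecreasing. Multiplying the inequalities between $j$ and $k$ proves Eq. (15) with $\chi=\chi(j)$. ∎

**Strong unstable leaves.** Let $b>0$ not be an exponent, and take $2\varepsilon$ smaller than both $b$ and its distance to the exponents. Let $W^b(x)$ be the strong unstable manifold belonging to the exponents above $b$. It consists of the points whose backward orbits approach that of $x$ at exponential rate at least $b$.

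A measurable partition is *subordinate* to $W^b$ if, for almost every $x$, its atom lies in $W^b(x)$ and contains a leaf neighbourhood of $x$. It is *increasing* if $T^{-1}\xi$ refines $\xi$. Put

$$\delta_b=\sum_{\chi>b}\gamma_\chi,\qquad h_b=\sum_{\chi>b}\gamma_\chi\chi.$$

We use the following results of Ledrappier and Young [14, Part II, §§7 and 9].

* The conditional measures of every subordinate partition have exact dimension $\delta_b$ in the leaf metric. This defines $\gamma_\chi$ for $\chi>0$.
* There is an increasing subordinate partition $\xi^0$ with $H(T^{-1}\xi^0\mid\xi^0)=h_b$.
* For $b$ below all positive exponents, $h_b=h$.

Negative exponents are treated using $T^{-1}$. We work with the explicit partition

$$\xi_b=\bigvee_{k\ge0}T^k\mathcal D_{bk}. \tag{16}$$

It is increasing, and its atoms lie in the leaves of $W^b$. By Eq. (14) and Borel–Cantelli, there is a measurable $\kappa>0$ such that, almost everywhere,

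$$d_{-k}\le\kappa(x)e^{-(b+\varepsilon)k}\quad\Longrightarrow\quad z_{-k}\in\mathcal D_{bk}(x_{-k})\qquad(k\ge0). \tag{17}$$

Local leaves contract backwards at a rate above $b+\varepsilon$, so $\xi=\xi_b$ is subordinate. Points of $\xi(x)$ close enough to $x$ remain in the charts at all negative times. They therefore lie in the local leaf, where leaf and ambient distances are comparable. Almost everywhere,

$$\frac{\log\mu_x^\xi(B(x,r))}{\log r}\to\delta_b,\qquad\frac1pI(T^{-p}\xi\mid\xi)\to H(T^{-1}\xi\mid\xi)=h_b. \tag{18}$$

To verify the second statement, put $\bar\xi=\xi\vee\xi^0$. The function $f=I(\bar\xi\mid\xi)$ is finite almost everywhere, by subordination. The chain rule gives

$$f+I(T^{-p}\bar\xi\mid\bar\xi)=I(T^{-p}\xi\mid\xi)+f\circ T^p.$$

Both information terms are Birkhoff sums of nonnegative functions. Dividing by $p$ shows that these functions have equal means. The same argument compares $\bar\xi$ with $\xi^0$.

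If $b>\chi_1$, then $\xi_b$ is the partition into points, and these statements hold with $h_b=\delta_b=0$.

Write $\mathcal P[i,j)=\bigvee_{i\le k<j}T^{-k}\mathcal P$. For every partition $\mathcal P$ of finite entropy and every $K\ge0$,

$$H\big(\mathcal P\mid\mathcal P(-\infty,0)\vee T^K\xi\big)\le h_b. \tag{19}$$

Indeed, since $\xi$ is increasing, $p$ times the left side is at most

$$H(\mathcal P[0,p)\mid T^K\xi)\le(p+K+K'')h_b+pH(\mathcal P\mid T^{-K''}\xi)$$

for every $K''\ge0$. Divide by $p$ and let $p\to\infty$. The remaining conditional entropy vanishes as $K''\to\infty$, because $T^{-K''}\xi$ refines $\mathcal D_{bK''}$.

**A partition adapted to the charts.** This construction follows [14,22]. Choose $\Lambda=\{\ell\le\ell_0\}$ of positive measure, with first return time $r_\Lambda$. Let $C_T\ge1$ be a Lipschitz constant for $T$. Put

$$\varrho(x)=\ell_0^{-1}(C_Te^\varepsilon)^{-r_\Lambda(x)}\quad\text{on }\Lambda,\qquad\varrho(x)=1\quad\text{elsewhere}.$$

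By Kac's lemma, $\log\varrho$ is integrable. Mañé's lemma [22] then provides a countable partition $\mathcal P$ of finite entropy with $\operatorname{diam}\mathcal P(x)\le\varrho(x)$ almost everywhere.

If $z\in\mathcal P[i,j)(x)$, then $z$ is chart-close to $x$ from the first visit of $x$ to $\Lambda$ in $[i,j)$ onwards. To see this at time $k$, let $k'\le k$ be the latest visit. Since $k-k'<r_\Lambda(x_{k'})$,

$$d_k\le C_T^{k-k'}\varrho(x_{k'})\le\ell_0^{-1}e^{-\varepsilon(k-k')}\le1/\ell(x_k).$$

## References

1. Morino, K. *et al.* Predicting disease progression from short biomarker series using expert advice algorithm. *Sci. Rep.* **5**, 8953 (2015).
2. Cesa-Bianchi, N. & Lugosi, G. *Prediction, Learning, and Games* (Cambridge Univ. Press, 2006).
3. Chernov, A. & Zhdanov, F. Prediction with expert advice under discounted loss. *Proc. ALT 2010, Lecture Notes in Artificial Intelligence* **6331**, 255–269 (2010).
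4. Lorenz, E. N. Atmospheric predictability as revealed by naturally occurring analogues. *J. Atmos. Sci.* **26**, 636–646 (1969).
5. Farmer, J. D. & Sidorowich, J. J. Predicting chaotic time series. *Phys. Rev. Lett.* **59**, 845–848 (1987).
6. Cecconi, F., Cencini, M., Falcioni, M. & Vulpiani, A. Predicting the future from the past: an old problem from a modern perspective. *Am. J. Phys.* **80**, 1001–1008 (2012).
7. Zhang, Y. & Gilpin, W. Context parroting: a simple but tough-to-beat baseline for foundation models in scientific machine learning. arXiv:2505.11349 (2025).
8. Barreira, L. & Saussol, B. Hausdorff dimension of measures via Poincaré recurrence. *Commun. Math. Phys.* **219**, 443–463 (2001).
9. Saussol, B. Recurrence rate in rapidly mixing dynamical systems. *Discrete Contin. Dyn. Syst.* **15**, 259–267 (2006).
10. Murray, D. B. Forecasting a chaotic time series using an improved metric for embedding space. *Physica D* **68**, 318–325 (1993).
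11. Berry, T., Cressman, J. R., Gregurić-Ferenček, Z. & Sauer, T. Time-scale separation from diffusion-mapped delay coordinates. *SIAM J. Appl. Dyn. Syst.* **12**, 618–649 (2013).
12. Badii, R. *et al.* Dimension increase in filtered chaotic signals. *Phys. Rev. Lett.* **60**, 979–982 (1988).
13. De Persis, C. & Tesi, P. Machines that predict trajectories from templates. arXiv:2607.11551 (2026).
14. Ledrappier, F. & Young, L.-S. The metric entropy of diffeomorphisms, Parts I and II. *Ann. Math.* **122**, 509–539 and 540–574 (1985).
15. Barreira, L., Pesin, Ya. & Schmeling, J. Dimension and product structure of hyperbolic measures. *Ann. Math.* **149**, 755–783 (1999).
16. Thieullen, P. Généralisation du théorème de Pesin pour l'α-entropie. In *Lyapunov Exponents, Lecture Notes in Mathematics* **1486**, 232–242 (1991).
17. Ben Ovadia, S. & Rodriguez-Hertz, F. Neutralized local entropy and dimension bounds for invariant measures. *Int. Math. Res. Not.* (2024).
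18. Dong, C. & Qiao, Q. On $r$-neutralized entropy: entropy formula and existence of measures attaining the supremum. *Commun. Math. Phys.* (2025).
19. Takens, F. Detecting strange attractors in turbulence. *Lecture Notes in Mathematics* **898**, 366–381 (1981).
20. Ornstein, D. S. & Weiss, B. Entropy and data compression schemes. *IEEE Trans. Inf. Theory* **39**, 78–83 (1993).
21. Kontoyiannis, I. Asymptotic recurrence and waiting times for stationary processes. *J. Theor. Probab.* **11**, 795–811 (1998).
22. Mañé, R. A proof of Pesin's formula. *Ergod. Theory Dyn. Syst.* **1**, 95–102 (1981).
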